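# Hybrid projection algorithms with a fixed anchor follow Browder's path: a sharp last-iterate rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid projection algorithms with a fixed anchor for nonexpansive and Lipschitz pseudocontractive mappings in Hilbert spaces. They include Haugazeau's (CQ) algorithm and the shrinking projection algorithm. We prove that their iterates follow Browder's regularization path, provided that they start at the projection of the anchor onto the domain and that the parameters obey the usual bounds. If a fixed point exists, this gives $\|x_n-Tx_n\|=O(n^{-1/4})$ for the whole sequence.

For nonexpansive mappings and constant parameters, the exponent $1/4$ is optimal for the CQ algorithm in the plane, and for the shrinking algorithm when the dimension is unrestricted. The version with a Meir-Keeler contraction and an arbitrary starting point has no uniform last-iterate rate, even if the contraction is constant.

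## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $T:C\to C$ we write $A=I-T$, and $Fix(T)$ is the set of zeros of $A$. The mapping $T$ is *pseudocontractive* when $A$ is monotone:
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad x,y\in C. \tag{1.1}$$
It is *nonexpansive* exactly when
$$\langle Ax-Ay,x-y\rangle\ge\tfrac12\|Ax-Ay\|^2,\qquad x,y\in C. \tag{1.2}$$

There are two classical ways to reach a fixed point in norm without compactness. The first is regularization. For an anchor $u\in C$, Browder [3] considered the path
$$z_\lambda=\frac{u+\lambda Tz_\lambda}{1+\lambda},\qquad \lambda\to\infty, \tag{1.3}$$
and the explicit iterations of Halpern [9] and Bruck [4] are designed to follow it. The second is to project the anchor onto outer approximations of $Fix(T)$. This idea is due to Haugazeau [10] and was developed in [1, 5, 15]. Nakajo and Takahashi gave it the following form.

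**Theorem 1.1** (CQ algorithm, [14]). *Let $T$ be nonexpansive with $Fix(T)\ne\emptyset$, and let $0<a\le\alpha_n\le1$. Starting from $x_0\in C$, set*
$$\begin{cases}H_n=\{z:\|(1-\alpha_n)x_n+\alpha_nTx_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z:\langle x_n-x_0,z-x_n\rangle\ge0\},\\ x_{n+1}=proj_{C\cap H_n\cap Q_n}(x_0).\end{cases} \tag{1.4}$$
*Then $x_n\to proj_{Fix(T)}(x_0)$ in norm.*

The shrinking projection algorithm of Takahashi, Takeuchi and Kubota [16] keeps all the half-spaces $H_0,\dots,H_n$ in place of $Q_n$. Zhou [19] and Yao, Liou and Marino [17] extended these methods to Lipschitz pseudocontractions. Yao, Shahzad, Liou and Zhu then allowed the anchor to move.

**Theorem 1.2** (Shrinking algorithm with a Meir-Keeler contraction, [18]). *Let $T$ be an $L$-Lipschitz pseudocontraction with $L>1$ and $Fix(T)\neq\emptyset$. Let $f:C\to C$ be a Meir-Keeler contraction, and let $0<a<\alpha_n\le\beta_n<b<1/(1+\sqrt{1+L^2})$. Starting from any $x_0\in C_0=C$, set*
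$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ H_n=\{z:\|(1-\alpha_n)x_n+\alpha_nTy_n-z\|\le\|x_n-z\|\},\\ C_{n+1}=C_n\cap H_n,\qquad x_{n+1}=proj_{C_{n+1}}f(x_n).\end{cases} \tag{1.5}$$
*Then $x_n$ converges in norm to the fixed point of $proj_{Fix(T)}f$.*

The choice $f\equiv x_0$ is the fixed-anchor case [18, Algorithm 3.8]. Taking also $\beta_n=0$ gives the algorithm of [16].

**Remark 1.3.** With a fixed anchor, the usual proofs show that $\sum\|x_{n+1}-x_n\|^2<\infty$. So the *smallest* of the first $n$ residuals $\|x_k-Tx_k\|$ is $O(n^{-1/2})$. This gives no rate for $x_n$ itself, because the residuals need not decrease. Last-iterate rates are known for the Mann, Halpern and extragradient iterations [6, 13, 8], and quantitative results for Browder's path transfer to its Meir-Keeler version [12]. We know of no last-iterate rate for hybrid projection algorithms that holds without an additional regularity assumption.

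The purpose of this paper is to find this rate. The main step is to show that the two classical approaches are linked. Although a fixed-anchor hybrid algorithm has no regularization parameter, Theorem 3.2 produces numbers $\mu_n\ge c\sqrt n$ such that
$$\|x_n-z_{\mu_n}\|\le c'\mu_n^{-1/2}\|z_{\mu_n}-u\|.$$
When a fixed point exists, we obtain $\|x_n-Tx_n\|=O(n^{-1/4})$ for (1.4), for the algorithms of [16] and [17], and for (1.5) with $f\equiv x_0$. The parameter bounds are listed in Proposition 3.4.

Theorems 3.7 and 3.8 show that $1/4$ cannot be increased for (1.4) or for the fixed-anchor case of (1.5). In the worst case, the last iterate is therefore much slower than the best one. Theorem 3.9 shows that the free choice of $x_0$ in (1.5) destroys every uniform rate.

## 2. Preliminaries

If $x=proj_D(u)$ for a closed convex set $D$, then $\langle x-u,z-x\rangle\ge0$ for all $z\in D$. This inequality is equivalent to
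$$\|z-x\|^2\le\|z-u\|^2-\|x-u\|^2. \tag{2.1}$$
We also use the following *normal test*. A point $x$ of a polyhedron $\bigcap_k\{z:\langle G_k,z\rangle\ge c_k\}$ is the projection of $0$ onto it if $x$ is a nonnegative combination of those $G_k$ whose constraints are active at $x$.

Let $T:C\to C$ be a continuous pseudocontraction and let $u\in H$. The set $Fix(T)$ is closed and convex [19]. Put $R=\operatorname{dist}(u,Fix(T))$, with $R=\infty$ if $Fix(T)$ is empty. If $R<\infty$, put $z_\infty=x^\dagger=proj_{Fix(T)}(u)$.

**Lemma 2.1** ([2]). *If $F:C\to H$ is continuous and strongly monotone, there is exactly one $z\in C$ with $\langle Fz,x-z\rangle\ge0$ for all $x\in C$.*

Thus for each $\lambda>0$ there is a unique $z_\lambda\in C$ with
$$\langle z_\lambda-u+\lambda Az_\lambda,\;x-z_\lambda\rangle\ge0,\qquad x\in C. \tag{2.2}$$
For $u\in C$ this is the path (1.3). The following properties are standard, and we include their proof.

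**Lemma 2.2.** *Let $0<\mu<\lambda$ and $x\in C$. Then:*

(i) $\lambda\|Az_\lambda\|\le\|z_\lambda-u\|$;

(ii) $\|z_\lambda-u\|^2-\|x-u\|^2\le2\lambda\langle Az_\lambda,x-z_\lambda\rangle$;

(iii) $\|z_\lambda-z_\mu\|^2\le\dfrac{\lambda-\mu}{\lambda+\mu}\big(\|z_\lambda-u\|^2-\|z_\mu-u\|^2\big)$;

(iv) *the path is continuous, $\|z_\lambda-u\|$ is nondecreasing with limit $R$, and $z_\lambda\to x^\dagger$ if $R<\infty$.*

*Proof.* Translate so that $u=0$. Taking $x=Tz_\lambda$ in (2.2) gives (i). Since $\|z_\lambda\|^2-\|x\|^2\le2\langle z_\lambda,z_\lambda-x\rangle$, inequality (2.2) also gives (ii).

Test the inequality for $z_\mu$ at $z_\lambda$, and the one for $z_\lambda$ at $z_\mu$. Adding them with weights $\lambda$ and $\mu$ and using (1.1), we get $\langle\lambda z_\mu-\mu z_\lambda,z_\lambda-z_\mu\rangle\ge0$. This rearranges to (iii). Adding them with equal weights gives $\|z_\lambda-z_\mu\|\le|\lambda-\mu|\,\|Az_\mu\|$, for either order of $\lambda$ and $\mu$. So the path is continuous.

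By (iii), $\|z_\lambda\|$ is nondecreasing. By (ii) and (1.1), it is at most $\|x\|$ for each $x\in Fix(T)$. If it is bounded, then (iii) shows that $z_\lambda$ converges, and (i) shows that the limit is a fixed point. This proves (iv). ∎

Our examples are built from finitely many prescribed values by Kirszbraun's theorem, a device used in [7].

**Lemma 2.3.** *Consider finitely many pairs $(x,p)$ in $\mathbb R^k\times\mathbb R^k$, any two of which satisfy*
$$\langle p-p',x'-x\rangle\ge\tfrac12\|p-p'\|^2. \tag{2.3}$$
*Let $B$ be the convex hull of the points $x+p$. Then there is a nonexpansive $T:\mathbb R^k\to B$ with $Tx=x+p$ for each pair, and $T$ has a fixed point in $B$.*

*Proof.* Inequality (2.3) says that $x\mapsto x+p$ is nonexpansive. Extend this mapping by Kirszbraun's theorem [11], compose with $proj_B$, and apply Brouwer's theorem. ∎

## 3. Main results

We begin with a scheme that contains both the CQ and the shrinking algorithms. Its freedom in the choice of outer approximations follows [5]. Condition (C2) is the new ingredient.

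Let $T:C\to C$ be a continuous pseudocontraction. Fix $u\in H$, $\kappa\in(0,1]$ and $\gamma\ge1$.

**Algorithm 3.1.** Put $D_0=C$ and $x_0=proj_C(u)$. Given $x_n$, take a closed convex set $H_n$, called a *cut*, such that

- **(C1)** $\|z-x_n\|\ge\kappa\|Ax_n\|$ for every $z\in H_n$;
- **(C2)** $Tz\in H_n$ whenever $z\in C$ and $\langle Az,x_n-z\rangle\ge\gamma\|Az\|^2$.

Let $Q_n=\{z:\langle x_n-u,z-x_n\rangle\ge0\}$. Take a closed convex set $D_{n+1}$ with
$$C\cap H_0\cap\dots\cap H_n\subset D_{n+1}\subset C\cap H_n\cap Q_n, \tag{3.1}$$
and put $x_{n+1}=proj_{D_{n+1}}(u)$.

**Theorem 3.2.** *In Algorithm 3.1 the sets $D_n$ are nonempty. There is a nondecreasing sequence $\mu_n\in(0,\infty]$, infinite only when $R<\infty$ and $x_n=x^\dagger$, such that for all $n\ge0$,*
$$\mu_n\ge\frac{\kappa}{48}\sqrt{n+1}, \tag{3.2}$$
$$\max\{\|x_n-z_{\mu_n}\|,\ \|x_{n+1}-x_n\|\}\le\sqrt{\frac{5\gamma}{\mu_n}}\;\|z_{\mu_n}-u\|. \tag{3.3}$$
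*If $Fix(T)\ne\emptyset$, then*
$$\|x_n-Tx_n\|\le\frac{16\,\gamma^{1/2}\kappa^{-3/2}R}{(n+1)^{1/4}},\qquad n\ge0. \tag{3.4}$$

**Remark 3.3.** Since $D_n\subset Q_n$, induction shows that the left side of (3.1) is contained in the right side. Choosing the left side at every step gives the *shrinking* form of the algorithm. Choosing the right side gives the *CQ* form.

*Proof.* Translate so that $u=0$, and write $t_n=\|Ax_n\|$. Whenever $x_{n+1}$ exists, it belongs to $H_n\cap Q_n$. Hence (C1) and (2.1) give
$$\kappa^2t_n^2\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2-\|x_n\|^2. \tag{3.5}$$

By (C2), every cut contains $Fix(T)$, so $\|x_n\|\le R$. If $\|x_n\|=R$, then $x_n=x^\dagger$ by (2.1), and the sequence is constant from that index on. For such $n$ we put $\mu_n=\infty$, and all the assertions hold. This settles the case $R=0$, so assume $R>0$. Then $z_\lambda\ne0$ by Lemma 2.2(i).

*We first define $\mu_n$ and prove (3.3).* By Lemma 2.2(iv), the function
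$$\Phi(\lambda)=\Big(1-\frac{2\gamma}{\lambda}\Big)\|z_\lambda\|^2$$
is an increasing homeomorphism from $[2\gamma,\infty)$ onto $[0,R^2)$. Suppose that $x_0,\dots,x_n$ exist and $\|x_n\|<R$. Define $\mu_n$ by
$$\Phi(\mu_n)=\|x_n\|^2.$$
These numbers are nondecreasing by (3.5).

Let $\lambda\ge\mu_n$ and $k\le n$. Parts (ii) and (i) of Lemma 2.2 give
$$2\lambda\langle Az_\lambda,x_k-z_\lambda\rangle\ge\|z_\lambda\|^2-\|x_k\|^2\ge\frac{2\gamma}{\lambda}\|z_\lambda\|^2\ge2\gamma\lambda\|Az_\lambda\|^2. \tag{3.6}$$
By (C2), $Tz_\lambda$ lies in each of $H_0,\dots,H_n$. Therefore
$$Tz_\lambda\in D_{n+1}\subset Q_n,\qquad\lambda\ge\mu_n. \tag{3.7}$$
In particular, $x_{n+1}$ exists.

Put $E_n(\lambda)=\|z_\lambda\|^2-\|x_n\|^2$. By (3.7), Lemma 2.2(i), (3.6) and $\gamma\ge1$,
$$\begin{aligned}\|z_\lambda-x_n\|^2&=E_n(\lambda)-2\langle x_n,Tz_\lambda-x_n\rangle-2\langle x_n,Az_\lambda\rangle\\&\le E_n(\lambda)+\frac2\lambda\|z_\lambda\|^2\le2E_n(\lambda).\end{aligned} \tag{3.8}$$
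For $\mu=\mu_n$ we have $E_n(\mu)=2\gamma\|z_\mu\|^2/\mu$, so
$$\|z_\mu-x_n\|^2\le\frac{4\gamma}{\mu}\|z_\mu\|^2. \tag{3.9}$$
Also, $\|x_{n+1}\|\le\|Tz_\mu\|\le(1+1/\mu)\|z_\mu\|$. Since $\mu\ge2$, inequality (3.5) yields
$$\|x_{n+1}-x_n\|^2\le\Big(\frac{2\gamma}\mu+\frac2\mu+\frac1{\mu^2}\Big)\|z_\mu\|^2\le\frac{5\gamma}{\mu}\|z_\mu\|^2.$$
This proves (3.3).

*Next, we bound the residual from below.* Let $\lambda\ge\mu=\mu_n$. We claim that
$$\lambda^2\|x_n-z_\lambda\|^2\le16\gamma\lambda\|z_\lambda\|^2+3(\lambda^2-\mu^2)E_n(\lambda). \tag{3.10}$$

Case 1: $\lambda\ge2\mu$. Then $2\lambda^2\le3(\lambda^2-\mu^2)$, and (3.10) follows from (3.8).

Case 2: $\lambda<2\mu$. By (3.9), Lemma 2.2(iii) and $\|z_\mu\|\ge\|x_n\|$,
$$\|x_n-z_\lambda\|^2\le\frac{8\gamma}{\mu}\|z_\lambda\|^2+2\,\frac{\lambda-\mu}{\lambda+\mu}\,E_n(\lambda).$$
Multiplying by $\lambda^2$ gives (3.10).

On the other hand, Lemma 2.2(ii) and (1.1) give
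$$0<E_n(\lambda)\le2\lambda\langle Ax_n,x_n-z_\lambda\rangle\le2\lambda t_n\|x_n-z_\lambda\|.$$
Combining this with (3.10), we obtain
$$\frac1{t_n^2}\le\frac{64\gamma\lambda\|z_\lambda\|^2}{E_n(\lambda)^2}+\frac{12(\lambda^2-\mu_n^2)}{E_n(\lambda)},\qquad\lambda\ge\mu_n. \tag{3.11}$$

*Finally, we count the steps.* Fix $N$ with $\Lambda=\mu_N<\infty$, and put
$$S=\|z_{2\Lambda}\|^2,\qquad g_n=\Phi(2\Lambda)-\|x_n\|^2.$$
For $n\le N$ we have
$$\Phi(2\Lambda)\ge g_n\ge\Phi(2\Lambda)-\Phi(\Lambda)\ge\gamma S/\Lambda.$$
For $i\ge0$ let $\delta_i=2^{-i}\Phi(2\Lambda)$, and define $\nu_i\in[2\gamma,2\Lambda)$ by $\Phi(\nu_i)=\Phi(2\Lambda)-\delta_i$. The sets
$$I_i=\{n\le N:\delta_{i+1}<g_n\le\delta_i\}$$
are intervals that partition $\{0,\dots,N\}$. If $I_i\neq\emptyset$, then $\delta_i\ge\gamma S/\Lambda$. Hence
$$\sum_{I_i\ne\emptyset}\frac S{\delta_i}\le\frac{2\Lambda}\gamma. \tag{3.12}$$
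As $\delta_i\le S$, at most $2\Lambda/\gamma\le\Lambda^2$ of these intervals are nonempty.

Let $n\in I_i$. Then $\nu_i\le\mu_n<\nu_{i+2}$ and $E_n(\nu_{i+2})\ge g_n-\delta_{i+2}>\delta_i/4$. Taking $\lambda=\nu_{i+2}$ in (3.11), we find
$$\frac1{t_n^2}\le\frac{2048\,\gamma\Lambda S}{\delta_i^2}+\frac{48(\nu_{i+2}^2-\nu_i^2)}{\delta_i}.$$
By (3.5), $g_n-g_{n+1}\ge\kappa^2t_n^2$, while $g_n$ varies by less than $\delta_i/2$ on $I_i$. It follows that
$$|I_i|\le1+\kappa^{-2}\Big(\frac{1024\,\gamma\Lambda S}{\delta_i}+24(\nu_{i+2}^2-\nu_i^2)\Big).$$
Sum over the nonempty intervals, using (3.12) and $\sum_i(\nu_{i+2}^2-\nu_i^2)\le8\Lambda^2$. The result is
$$N+1\le\Lambda^2+\kappa^{-2}(2048+192)\Lambda^2\le(48\Lambda/\kappa)^2.$$
This is (3.2). Estimate (3.4) now follows from (3.2), (3.3), (3.5) and $\|z_\lambda\|\le R$. ∎

The standard cuts satisfy the hypotheses of the theorem.

**Proposition 3.4.** *Conditions (C1) and (C2) hold in each of the following cases, with constants depending only on $a$, $b$ and $L$.*

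(a) *$T$ is nonexpansive, $H_n$ is as in (1.4), and $0<a\le\alpha_n\le1$. Here $\kappa=a/2$ and $\gamma=1$.*

(b) *$T$ is an $L$-Lipschitz pseudocontraction, $H_n$ is as in (1.5), and $0<a\le\alpha_n\le\beta_n\le b<1/(1+\sqrt{1+L^2})$.*

(c) *$T$ is an $L$-Lipschitz pseudocontraction, $0<a\le\alpha_n\le b<1/(1+L)$, and, as in [17],*
$$y_n=x_n-\alpha_nAx_n,\qquad H_n=\{z:2\langle Ay_n,x_n-z\rangle\ge\alpha_n\|Ay_n\|^2\}.$$

*Proof.* We drop the index $n$ and write $r=Ax$. In each case the cut is
$$\{z:\langle g,x-z\rangle\ge\tfrac\alpha2\|g\|^2\},$$
where $g=r$ in (a), $g=x-Ty=Ay+\beta r$ in (b), and $g=Ay$ in (c). Moreover, $\|g-r\|\le q\|r\|$, with $q=0$, $q=bL$ and $q=b(1+L)$, respectively. Since $q<1$, condition (C1) holds with $\kappa=a(1-q)/2$. We also have
$$\|g\|\le2\|r\|,\qquad2\langle g,r\rangle\ge\|g\|^2+(1-q^2)\|r\|^2. \tag{3.13}$$

To check (C2), let $z\in C$ and $w=Az$ satisfy $\langle w,x-z\rangle\ge\gamma\|w\|^2$. In case (a), inequality (1.2) gives
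$$\langle r,x-Tz\rangle=\langle r,x-z\rangle+\langle r,w\rangle\ge\tfrac12\|r-w\|^2+\langle r,w\rangle\ge\tfrac12\|r\|^2,$$
as required.

In the other cases $y=x-sr$, where $s=\beta$ in (b) and $s=\alpha$ in (c). By (1.1), we have $\langle r,x-z\rangle\ge0$ and
$$\langle Ay,x-z\rangle\ge s\langle Ay,r\rangle+\gamma\|w\|^2-s\langle w,r\rangle.$$
Together with (3.13), these inequalities yield
$$\langle g,x-Tz\rangle\ge\tfrac s2\|g\|^2+c\|r\|^2+\gamma\|w\|^2-3\|r\|\|w\|.$$
Here $c=\frac a2(1-2b-b^2L^2)>0$ in (b), and $c=\frac a2(1-q^2)>0$ in (c). Since $s\ge\alpha$, condition (C2) holds with $\gamma=9/(4c)$. ∎

We record two consequences.

**Corollary 3.5.** *Let $Fix(T)\ne\emptyset$, and run Algorithm 3.1 with any of the cuts in Proposition 3.4. Then (3.4) holds, and*
$$\|x_n-x^\dagger\|\le\sup_{\lambda\ge\kappa\sqrt{n+1}/48}\|z_\lambda-x^\dagger\|+\frac{16\sqrt{\gamma/\kappa}\;R}{(n+1)^{1/4}}.$$
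*This applies to (1.4), to the algorithms of [16] and [17], and to (1.5) with $f\equiv x_0$.*

Thus any rate of norm convergence for Browder's path gives one for these algorithms. For example, $\|z_\lambda-x^\dagger\|=O(\lambda^{-\nu})$ implies $\|x_n-x^\dagger\|=O(n^{-\min\{\nu/2,\,1/4\}})$.

**Corollary 3.6.** *Let $J$ be the resolvent of a maximal monotone operator that has a zero within distance $R$ of $x_0$. Consider the Haugazeau-type proximal iteration of [1, 15], with exact resolvents and a constant parameter:*
$$x_{n+1}=proj_{H_n\cap Q_n}(x_0),\qquad H_n=\{z:\langle x_n-Jx_n,z-Jx_n\rangle\le0\}.$$
*Then $\|x_n-Jx_n\|\le23R(n+1)^{-1/4}$ for all $n$.*

*Proof.* Apply Proposition 3.4(a) to $T=2J-I$ with $\alpha_n=1$. ∎

We now turn to lower bounds. The parameters $\alpha_n=\alpha\in(0,1]$ and $\beta_n=\beta\in[0,1]$ will be constant, with $\beta=0$ for (1.4). The set $C$ will be the whole space and $T$ will be nonexpansive, so $T$ is an $L$-Lipschitz pseudocontraction for every $L\ge1$.

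Write $p(x)=Tx-x$ and $\theta=\alpha(1+\beta)/2$. Then $y_n=x_n+\beta p(x_n)$, and
$$H_n=\{z:\langle G_n,z-x_n\rangle\ge\theta\|G_n\|^2\},\qquad G_n=\frac{\beta p(x_n)+p(y_n)}{1+\beta}. \tag{3.14}$$
We say that step $n$ has *displacement* $p$ if $p(x_n)=p(y_n)=p$. In that case $G_n=p$.

**Theorem 3.7.** *For each $\alpha\in(0,1]$ there is $c>0$ with the following property. For every $m\ge1$ there are a nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $0<R=\operatorname{dist}(0,Fix(T))<\infty$ and an index $N\ge m$ such that (1.4), started at $x_0=0$, satisfies*
$$\|x_N-Tx_N\|\ge cRm^{-1/4}.$$

*Proof.* Here $\theta=\alpha/2\le1/2$. Let $K=\max\{K_0,\lceil\sqrt m\rceil\}$, where the integer $K_0$ is large in terms of $\theta$. We construct the orbit backwards from
$$x_N=(3K,\xi_*),\qquad \xi_*=\tfrac12\sqrt{\theta K}\ge1.$$
Except on an initial straight segment, we prescribe $T(h,\xi)=(h+1,0)$ at the points of the orbit. That is, $p(h,\xi)=(1,-\xi)$.

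Let $x'=(h',\xi')$ satisfy $2K\le h'\le3K$ and $0<|\xi'|\le\xi_*$. By symmetry, assume $\xi'>0$. For $\zeta\in[0,1]$ let $h\ge h'/2$ be the larger root of
$$h(h'-h)=\zeta(\zeta+\xi'),$$
and put $x=(h,-\zeta)$ and $p=(1,\zeta)$. Then $\langle x,x'-x\rangle=0$, and
$$\langle p,x'-x\rangle=(1+1/h)\,\zeta(\zeta+\xi')=(h+1)(h'-h).$$
This quantity vanishes at $\zeta=0$ and exceeds $2\theta$ at $\zeta=1$. So for some $\zeta\in(0,1)$ it equals $\theta(1+\zeta^2)=\theta\|p\|^2$.

For this $\zeta$ we have $0<h'-h\le1/K$ and $\zeta(1+\xi')\ge\theta/2$. Hence $\xi'/\zeta\le4\xi_*^2/\theta=K\le h'$, and
$$x'=sx+(s+\xi'/\zeta)\,p,\qquad s=\frac{h'-\xi'/\zeta}{h+1}\ge0.$$
By the normal test, one step of (1.4) takes $x$ to $x'$. We repeat this construction $K^2$ times. The first coordinate stays at least $2K$, and we arrive at a point $x'=(h',\xi')$ with $|\xi'|<1$.

For the predecessor of this point, take $\bar x=(\bar h,\bar\xi)$ with $\bar\xi=-\xi'/h'$, so that $p(\bar x)=x'/h'$. Choose $\bar h$ such that $\langle p(\bar x),x'-\bar x\rangle=\theta\|p(\bar x)\|^2$. Then $\bar\xi=O(1/K)$ and $\bar h=h'-\theta+O(1/K)$, which gives $\langle\bar x,x'-\bar x\rangle>0$. The normal test again shows that $\bar x$ is followed by $x'$.

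It remains to join $0$ to $\bar x$. Choose an integer $k$ with
$$\frac{\bar h}{k\theta}=1+\varepsilon,\qquad \theta/2\le\varepsilon\le\theta.$$
Prescribe the displacement $\bar x/(k\theta)$ at the points $j\bar x/k$ for $0\le j<k$. The algorithm visits these points in order and reaches $\bar x$.

The prescribed mapping is nonexpansive on this segment, and also on the rest of the orbit. If $(h,\xi)$ is on the segment and $(h',\xi')$ is a point of the rest, then $h'-h\ge\theta$. The squared distance between their images is
$$(h'-h-\varepsilon)^2+O(K^{-2})\le(h'-h)^2-\theta^2/2+O(K^{-2})\le(h'-h)^2.$$
So Lemma 2.3 applies, and it gives $0<R\le4K$. Since $N\ge K^2\ge m$ and $\|x_N-Tx_N\|\ge\xi_*$, the theorem follows. ∎

Taking $\alpha=1$ and $J=(I+T)/2$ shows that the exponent in Corollary 3.6 is also optimal. Keeping all previous cuts does not improve it.

**Theorem 3.8.** *For each $\alpha\in(0,1]$ and $\beta\in[0,1]$ there is $c>0$ with the following property. For every $m\ge1$ there are a nonexpansive mapping $T$ of $\mathbb R^{\lceil\sqrt m\rceil+3}$ with $0<R=\operatorname{dist}(0,Fix(T))<\infty$ and an index $N\ge m$ such that (1.5), with $f\equiv x_0=0$, satisfies*
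$$\|x_N-Tx_N\|\ge cRm^{-1/4}.$$

*Proof.* Let $M=\lceil\sqrt m\rceil$, and let $e,v,w,e_1,\dots,e_M$ be an orthonormal basis. We call $\langle e,x\rangle$ the *height* of $x$. The number $0<\tau<\theta/10$ will be small in terms of $\alpha$ and $\beta$ only. All $O$-constants below are absolute. Put
$$p_\pm=e\pm\tau v,\qquad p_j=e-\tfrac35\tau v+\tfrac45\tau e_j\quad(1\le j\le M),\qquad d=\theta(1+\tau^2).$$
Let $h_0=k_0\theta(1+\tau)$, where the integer $k_0$ is chosen below. We use the coordinates
$$[h,\eta,\zeta]=(h_0+dh)\,e+\frac d\tau\Big(\eta v+\sum_j\zeta_je_j\Big)$$
and the linear forms
$$\ell_\pm=h\pm\eta,\qquad\ell_j=h-\tfrac35\eta+\tfrac45\zeta_j.$$
By (3.14), a step with displacement $p_\pm$ or $p_j$ creates a cut that requires the corresponding form to rise by at least $1$.

*We first describe the orbit.* It has four stages.

1. The first $k_0$ steps have displacement $(1+\tau)e$. They lead along the $e$-axis to $x_{k_0}=[0,0,0]$.

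2. At $y^*=x_{k_0}+\beta(1+\tau)e$ we prescribe
$$p(y^*)=e+\tfrac25(1+\beta+\beta\tau)\tau v.$$
If $\beta>0$, we also prescribe $p(x_{k_0})=(1+\tau)e$. Then $G_{k_0}$ is a positive multiple of $e+\frac25\tau v$, and its cut is $h+\frac25\eta\ge\frac25\eta_0$ with $\eta_0=\frac52+O(\tau)$. The next five iterates are
$$s_k=\big[\tfrac{2k}7,\ \eta_0-\tfrac{5k}7,\ 0\big],\qquad0\le k\le4.$$
The steps from $s_0,\dots,s_3$ have displacement $p_-$, and the step from $s_4$ has displacement $p_+$. The last of these leads to $[\bar h,\bar\eta,0]$, where $\bar h=\frac{23}{14}$ and $\bar\eta=\eta_0-\frac{33}{14}=\frac17+O(\tau)$.

3. Let $\mathbf 1_j\in\mathbb R^M$ have its first $j$ entries equal to $1$ and the others equal to $0$. For $i=0,\dots,M$, the orbit runs through
$$q_{i,j}=\big[\bar h+i,\ \bar\eta,\ \tfrac54\mathbf 1_j\big]\quad(0\le j\le M),\qquad q_{i,M+1}=\big[\bar h+i+\tfrac12,\ \bar\eta-\tfrac12,\ \tfrac14\mathbf 1_M\big].$$
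The steps from $q_{i,0},\dots,q_{i,M+1}$ have displacements $p_1,\dots,p_M,p_-,p_+$, in that order. We stop on reaching $x_{N-1}=q_{M,M+1}$.

4. At $y^{**}=x_{N-1}+\beta p_+$ we prescribe
$$p(y^{**})=p_+-\tau e+\tau M^{-1/2}w.$$
If $\beta>0$, we also prescribe $p(x_{N-1})=p_+$. With $G=G_{N-1}$, the last iterate is
$$x_N=x_{N-1}+\rho w,\qquad\rho=\frac{\theta\|G\|^2}{\langle G,w\rangle}\ge8\sqrt M.$$

*Next, we show that these points are the iterates of (1.5).* Each point lies on the boundary of the newest cut. It also satisfies all older cuts, for the following reasons.

- Heights never decrease.
- The form $h+\frac25\eta$ is constant on $s_0,\dots,s_4$, and all later points have $h$ and $\eta$ at least as large as at $s_4$.
- The steps from $s_0,\dots,s_3$ raise $\ell_-$ by $1$. The step from $s_4$ raises $\ell_+$ by $1$ and leaves $\ell_-$ unchanged.
- Each step of stage 3 raises its own form by $1$ and leaves the other $M+1$ forms unchanged.
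- The last step is orthogonal to all earlier normals.

It remains to apply the normal test, which is immediate in stage 1. At $s_0$ the normals $e$ and $e+\frac25\tau v$ are active, and $\eta_0>0$. At $s_1,\dots,s_4$ the normals $e+\frac25\tau v$ and $p_-$ are active. At later points the active normals include $p_+$, $p_-$ and every $p_j$ with $\zeta_j>0$. At $x_N$ they also include $G$.

From each of these points subtract $\sum_j\frac{5d\zeta_j}{4\tau^2}p_j$. From $x_N$ subtract also $\rho G/\langle G,w\rangle$. The coefficients are nonnegative and have sum $O(M\tau^{-2})$. The remainder lies in $\operatorname{span}\{e,v\}$ and equals $h_0e+O(M\tau^{-2})$. If $h_0$ is a sufficiently large absolute multiple of $M\tau^{-3}$, this remainder lies in the cone of the two active normals in that plane. We choose $k_0$ accordingly, with $h_0=O(M\tau^{-3})$.

*Finally, we verify (2.3).* Let $(x,p)$ and $(x',p')$ be prescribed pairs with $p\ne p'$. Every displacement is $e+O(\tau)$, so the right side of (2.3) is $O(\tau^2)$.

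Put $\pi=\langle p,e\rangle$ and $\sigma=\langle p,v\rangle/\tau$. Let $\eta$ and $\zeta$ be the coordinates of the iterate $x_n$ for which $x\in\{x_n,y_n\}$, and use primes for the other pair. All prescribed points are orthogonal to $w$, and the part of $y_n-x_n$ orthogonal to $e$ is $O(\tau)$. Hence
$$\langle p-p',x'-x\rangle=(\pi-\pi')\langle e,x'-x\rangle+d(\sigma-\sigma')(\eta'-\eta)+dZ+O(\tau^2), \tag{3.15}$$
where $Z$ collects the contributions of $e_1,\dots,e_M$. If $p=p_j$, then $\zeta_j=0$, and $p$ contributes $\frac45\zeta_j'\ge0$ to $Z$. The same holds with the two pairs exchanged. Thus $Z\ge0$.

The first term in (3.15) is at least $-2\tau$. Indeed, the points with $\pi=1+\tau$ have height at most $h_0+2$, and all the others have height at least $h_0$. The only point with $\pi=1-\tau$ is $y^{**}$, which is the highest of all.

The prescribed pairs fall into four groups:

| Group | Points or steps | $\eta$ | $\sigma$ |
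|---|---|---|---|
| I | displacement $p_+$, and $y^{**}$ | $-\frac5{14}+O(\tau)$ | $1$ |
| II | displacement $(1+\tau)e$, and $y^*$ | $0$ | in $[0,\frac9{10}]$ |
| III | steps from $q_{i,j}$ with $j\le M$ | $\frac17+O(\tau)$ | $-\frac35$ or $-1$ |
| IV | steps from $s_0,\dots,s_3$ | at least $\frac5{14}+O(\tau)$ | $-1$ |

Case 1: the pairs belong to different groups. Since $p\ne p'$, the table gives $(\sigma-\sigma')(\eta'-\eta)\ge1/80$ for small $\tau$. So (3.15) is at least $\theta/80-O(\tau)$.

Case 2: both pairs belong to group III. Then $\eta=\eta'$. After exchanging the pairs if necessary, $p=p_j$, and $p'$ is $p_-$ or $p_k$ with $k>j$. Then $\zeta'_j=5/4$, so $Z\ge1$ and (3.15) is at least $\theta-O(\tau)$.

Case 3: both pairs belong to group I, or both to group II. Then $\eta=\eta'$, and we may assume that $x'$ is $y^{**}$ or $y^*$. We have $\pi-\pi'=\tau$. Moreover, $x'$ is higher than $x$ by at least $c_1$, where $c_1=\min\{\theta,\beta\}$ if $\beta>0$ and $c_1=\theta$ if $\beta=0$. So (3.15) is at least $c_1\tau-O(\tau^2)$.

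Group IV has only one displacement, so these cases are exhaustive. Hence (2.3) holds once $\tau$ is small enough, independently of $M$.

Let $T$ be given by Lemma 2.3. All prescribed images have norm $O(M\tau^{-3})$ and $w$-coordinate at most $1$. Therefore
$$0<R=O(M\tau^{-3}),\qquad\|x_N-Tx_N\|\ge\rho-1\ge\sqrt M.$$
Since $N\ge M^2\ge m$, the proof is complete. ∎

In Algorithm 3.1 the starting point is determined by the anchor. In (1.5) it is arbitrary, and this alone is enough to lose the rate.

**Theorem 3.9.** *Let $\alpha\in(0,1]$, $\beta\in[0,1]$ and $m\ge2$. There are a point $x_0\in\mathbb R^3$ and a nonexpansive $T:\mathbb R^3\to\mathbb R^3$, with $x_0$ and $T(\mathbb R^3)$ in the ball of radius $2$ about $0$, such that (1.5) with $f\equiv0$ satisfies*
$$\|x_m-Tx_m\|\ge\alpha/30.$$

*Proof.* Let $e,v,w$ be an orthonormal basis and let $\tau=\sqrt{\theta/2}$. Let $\delta>0$ be small. In this proof the $O$-constants may depend on $m$ and $\theta$. Put $x_0=v+\theta\delta e$, and prescribe the following displacements:
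$$\begin{aligned}p^0&=-\delta e&&\text{at step }0,\\ p^1&=\delta(e+\tau v)&&\text{at steps }1,\dots,m-2,\\ p^2&=\delta\big(e+7\delta(v+w)\big)&&\text{at step }m-1.\end{aligned}$$
The first cut is $\langle z,e\rangle\le0$, so $x_1=0$. This cut stays active. The normal test, applied to it and the newest cut, gives
$$x_n=(n-1)sv\quad(1\le n\le m-1),\qquad s=\frac{\theta\delta(1+\tau^2)}\tau,$$
and then
$$x_m=\Big(\frac\theta{14}+O(\delta)\Big)(v+w).$$
For small $\delta$, the point $x_m$ satisfies all older cuts.

We check (2.3). For a pair with displacement $p^1$ and a pair with displacement $p^2$, the left side is at least
$$\delta(\tau-7\delta)(s-\tau\delta)-O(\delta^4)\ge\delta^2\big(\theta/2-O(\delta)\big).$$
The right side is $\delta^2(\theta/4+O(\delta))$.

For a pair with displacement $p^0$ and any later pair, the $e$-direction contributes at least $-4\delta^2$ to the left side. The $v$-direction contributes at least $7\delta^2(1-O(\delta))$, and the $w$-direction contributes $O(\delta^4)$. The right side is at most $\frac52\delta^2$.

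Thus Lemma 2.3 applies for small $\delta$. All prescribed images have norm at most $2$ and $w$-coordinate $O(\delta^2)$. Hence $\|x_m-Tx_m\|\ge\theta/15\ge\alpha/30$. ∎

**Remark 3.10.** Theorem 3.9 is consistent with Theorem 1.2, because $T$ depends on $m$. It shows that no bound tending to zero holds for the last residual of (1.5) in terms of the parameters, the contraction, and the norms of $x_0$ and of a fixed point. Likewise, Theorems 3.7 and 3.8 concern the worst case over all mappings. We do not determine the optimal last-iterate exponent of the shrinking algorithm in a fixed finite dimension.
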